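\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\tm}{\tilde m}
\newcommand{\tv}{\tilde v}

\title{Dual Adjustments after an Experiment: Short Proofs of the\\ Bayes Equivalence and Convergence Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A firm that has tested an intervention must choose whether to adopt it and how to operate afterwards. In a Gaussian model, He, Yang and Zhang make each choice by adding a constant to the posterior mean of the effect, a method they call PATRO. Their main theorem says that the Bayes rule dominates PATRO, and that the two perform equally under regularity assumptions, a condition on the range of the Bayes decisions, and either of two structural conditions on the payoff. We prove this theorem in full by one pointwise comparison, without its smoothness, concavity and oracle-monotonicity assumptions. We also give a short proof that, under their curvature conditions and for large samples, their alternating iteration converges linearly. The limit is the unique optimal pair of adjustments and the only solution of the first-order equations near the origin. An example shows that these equations can have other solutions farther away.
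\end{abstract}

\section{Introduction}

A pilot study leaves a manager with two questions. Should the tested change be adopted? If so, what inventory, capacity or price should go with it? When the pilot is small, both answers rest on a noisy estimate, and an error in one direction may cost more than the same error in the other.

\citet{HYZ}, henceforth HYZ, address this with \emph{Predict-Adjust-Then-Rollout-Optimize} (PATRO). The firm fixes two numbers $r$ and $o$ before seeing the data. Given the posterior mean $\tm$, it adopts the change if $\tm+r>0$ and then operates as though the effect were $\tm+o$. HYZ state two theorems. Their Theorem~1 concerns an iteration that computes the pair $(r,o)$. Their Theorem~2, the main result, gives conditions under which this two-parameter rule does as well as the unrestricted Bayes rule. We prove both from the definition of the model and keep their numbering.

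Our analysis makes three points. First, the equivalence with the Bayes rule needs no calculus. Either structural condition of HYZ makes one operational shift best for every realization of the data, and the zero of the resulting posterior payoff gives the rollout shift. We never have to solve the PATRO optimization problem, or to show separately that it has a solution. The complete proof is in Appendix~\ref{app:bayes}. It drops three of the five parts of the regularity assumption and uses a fourth only for integrability.

Second, the iteration is coordinate ascent on a function whose Hessian is nearly diagonal at the origin. One estimate therefore handles both steps of the iteration. It gives existence, local uniqueness and linear convergence together, without expansions of the optimal adjustments.

Third, the uniqueness assertion in Theorem~1 of HYZ needs a qualification. They assert that the first-order equations have a unique solution, without naming a region. We prove uniqueness in a region that does not shrink with the sample size, and we prove that the optimal pair is unique in the whole plane. Uniqueness of \emph{solutions} in the whole plane is false under the stated hypotheses. This is the only point at which our statements are narrower than a literal reading of theirs.

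Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:dual} and~\ref{sec:bench} state the two theorems, which are logically independent. Section~\ref{sec:ex} solves two examples exactly and Section~\ref{sec:end} concludes. The proofs follow in the Appendix.

\section{Literature Review}\label{sec:lit}

We draw on two bodies of work, one for each theorem.

\subsection{Post-Estimation Adjustment and Bayes Decisions}

The closest work is HYZ, to whom the model, the iteration, the two theorems and the settings of Section~\ref{sec:ex} are due. They build on the curvature-based adjustment of \citet{Albert}, which concerns a single-stage decision. Their development splits the regret into three integrals and characterizes the adjustments by first-order conditions. Their proofs are in an appendix that was not available to us. Our comparisons are therefore with their statements and main text, and individual steps may coincide with theirs. We know of no later proof of either theorem.

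The ingredients of our equivalence proof are classical. Optimizing separately for each realization of the data is the extensive-form analysis of \citet{RS}. For Gaussian uncertainty and a loss that depends only on the error, the best prediction is the mean plus a constant; this is due to \citet{Granger} and was extended by \citet{CD}. It is the idea behind condition (b) of Theorem~\ref{thm:bayes}. Condition (a) says that the payoff is, up to a shift, a consistent scoring function for the mean \citep{Savage,Gneiting}. We prove the instances that we need.

\subsection{Alternating Optimization}

The iteration of HYZ is a nonlinear Gauss--Seidel method, and contraction arguments for such methods are standard \citep{OR}. \citet{Bezdek} prove local linear convergence of two-block coordinate descent near a regular minimizer. Here one must also produce the solution and show that the prescribed starting point is close enough to it for all large samples. A direct contraction estimate does both.

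\section{The Model}\label{sec:model}

We recall the estimation step and then the decisions.

\subsection{The Posterior of the Treatment Effect}

The effect has prior $\tau\sim\mathcal N(m_0,v_0)$ with $v_0>0$. An experiment on $n$ units yields data $\mathbf S$, summarized by a sufficient statistic with law $\mathcal N(\tau,c/n)$ given $\tau$. HYZ condition on the difference in group means. Then $c=\sigma_\varepsilon^2(1+\gamma)^2/\gamma$, where $\sigma_\varepsilon^2$ is the noise variance and $\gamma$ is the ratio of the group sizes. Making use of a known baseline mean would change only the constant $c$.

By normal conjugacy, the posterior mean $\tm$ satisfies
\[
\tau=\tm+\sigma Z,\qquad \sigma^2=\tv=(1/v_0+n/c)^{-1},\qquad \tm\sim\mathcal N(m_0,v_0-\tv),
\]
where $Z$ is standard normal and independent of $\mathbf S$. We write $f$ for the density of $\tm$.

\subsection{Decisions and Payoffs}

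Unit $i$ earns $G_i(u_i\mid\tau)$ from the decision $u_i$, and $u_i^\#(\tau)$ maximizes this payoff. The status quo earns $G_0=\sum_iG_i(u_i^\#(0)\mid0)$. A rollout decision $D\in\{0,1\}$ and unit decisions $\mathbf u$ earn
\[
\Gamma(D,\mathbf u\mid\tau)=D\sum_{i=1}^nG_i(u_i\mid\tau)+(1-D)G_0 .
\]
The \textbf{surrogate net reward} of operating as though the effect were $x$ is
\[
\Pi(x\mid\tau)=\sum_{i=1}^nG_i(u_i^\#(x)\mid\tau)-G_0 .
\]
By construction,
\begin{equation}\label{eq:oracle}
\Pi(0\mid0)=0\qquad\text{and}\qquad\Pi(x\mid\tau)\le\Pi(\tau\mid\tau).
\end{equation}

The \textbf{PATRO rule} with adjustments $(r,o)\in\R^2$ takes $D=\I\{\tm+r>0\}$ and $\mathbf u=\mathbf u^\#(\tm+o)$. The posterior $q$-quantile is $\tm+\sigma\Phi^{-1}(q)$, so these are exactly the rules that plug in two posterior quantiles of fixed levels. Put
\begin{equation}\label{eq:VJ}
V(m,o)=\E\,\Pi(m+o\mid m+\sigma Z),\qquad
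J(r,o)=\E\big[V(\tm,o)\,\I\{\tm>-r\}\big].
\end{equation}
The rule has expected payoff $G_0+J(r,o)$, so minimizing prior expected regret means maximizing $J$. Throughout, the payoffs of these rules are taken to be integrable, both a priori and a posteriori. Part (iv) below guarantees this.

We write $\Pi^{(a,b)}$ for the derivative of order $a$ in $x$ and $b$ in $\tau$. Subscripts $m,r,o$ denote partial derivatives, and $y^+=\max\{y,0\}$.

\begin{assumption}\label{ass}
The surrogate net reward has the following properties.
\begin{enumerate}
\item[(i)] \textbf{Smoothness:} $\Pi$ is $C^3$, with $\Pi^{(1,0)}(\tau\mid\tau)=0$ and $\Pi^{(2,0)}(\tau\mid\tau)<0$.
\item[(ii)] \textbf{Expected concavity:} $\E[\Pi^{(2,0)}(\tm+o\mid\tau)\,\I\{\tm>-r\}]<0$ for all $r,o$.
\item[(iii)] \textbf{Oracle monotonicity:} $\Pi(\tau\mid\tau)$ is nondecreasing.
\item[(iv)] \textbf{Growth:} $|\Pi^{(a,b)}(x\mid\tau)|\le nC(1+|x|^K+|\tau|^K)$ for $a+b\le3$, with $C,K$ independent of $n$.
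\item[(v)] \textbf{Posterior monotonicity:} for each $o$, the function $V(\cdot,o)$ has a positive derivative and takes both signs.
\end{enumerate}
\end{assumption}

\noindent\textit{Remarks.} This is Assumption~2 of HYZ. Each result below names the parts that it uses.

\section{Dual Adjustments}\label{sec:dual}

This section treats the computation of the best pair. The first-order equations of HYZ are
\begin{align}
\E\big[\Pi^{(1,0)}(\tm+o\mid\tau)\,\I\{\tm>-r\}\big]&=0,\label{eq:A}\\
V(-r,o)&=0.\label{eq:B}
\end{align}
Their alternating iteration starts at $r^{(0)}=o^{(0)}=0$ and repeats two steps for $k=0,1,\dots$
\begin{itemize}
\item \textbf{Step A.} Solve \eqref{eq:A} with $r=r^{(k)}$, and call the root $o^{(k+1)}$.
\item \textbf{Step B.} Solve \eqref{eq:B} with $o=o^{(k+1)}$, and call the root $r^{(k+1)}$.
\end{itemize}

\begin{theorem}[Convergence of the alternating iteration]\label{thm:conv}
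Suppose that Assumption~\ref{ass}(i), (ii), (iv) and (v) hold. Suppose also that, for some constants $\kappa_o,\kappa_r>0$ and all large $n$,
\[
\text{\rm(C1)}\quad-\E\big[\Pi^{(2,0)}(\tm\mid\tau)\,\big|\,\tm>0\big]\ge n\kappa_o,
\qquad
\text{\rm(C2)}\quad|V_m(0,0)|\ge n\kappa_r .
\]
Then there are constants $\epsilon,C_1>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item The system \eqref{eq:A}--\eqref{eq:B} has exactly one solution $(r^*,o^*)$ with $\min\{|r^*|,|o^*|\}\le\epsilon$. It satisfies $|r^*|+|o^*|\le C_1/n$.
\item The iteration is well defined and converges linearly:
\[
|r^{(k)}-r^*|+|o^{(k)}-o^*|\le(C_1/n)^{2k}\qquad(k\ge1).
\]
\item The pair $(r^*,o^*)$ is the unique maximizer of $J$ on $\R^2$.
\end{enumerate}
\end{theorem}

HYZ impose (C1) and (C2) on a square $|r|,|o|\le\rho/n$, whereas we need them only at its center. The intuition is that a small operational shift has almost no effect on the payoff, because operations are already nearly optimal. It therefore barely moves the rollout threshold. The same mixed derivative of $J$ governs the influence in the other direction, so that influence is small too.

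The restriction on the location of the solution in part~1 cannot be removed.

\begin{proposition}[Distant solutions]\label{prop:far}
There is a sequence of unit payoffs $G_1,G_2,\dots$ satisfying Assumption~\ref{ass} for every $n$, with $V_{oo}\le-n/2$ and $V_m\ge n$ everywhere, such that \eqref{eq:A}--\eqref{eq:B} has at least two solutions for infinitely many $n$.
\end{proposition}

These two bounds imply the curvature conditions of HYZ for every $\rho$. The units in the example are not identical, and their payoffs are not all concave; the stated hypotheses require neither property. The example plays no part in the proofs of the theorems.

\section{Benchmarking against the Bayes Rule}\label{sec:bench}

We now turn to the main theorem. It holds at every sample size.

\begin{theorem}[Bayes dominance and equivalence]\label{thm:bayes}
Let $(D^*,\mathbf u^*)$ be a Bayes rule, so that $(D^*(\mathbf s),\mathbf u^*(\mathbf s))$ maximizes $\E[\Gamma(D,\mathbf u\mid\tau)\mid\mathbf S=\mathbf s]$ for each $\mathbf s$.
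\begin{enumerate}
\item \textbf{Dominance.} Its expected payoff is at least that of every PATRO rule.
\item \textbf{Equivalence.} Some PATRO rule has the same expected payoff, provided that Assumption~\ref{ass}(v) holds, $\mathrm{Img}[\mathbf u^*]\subseteq\mathrm{Img}[\mathbf u^\#]$, and one of the following holds.
\begin{enumerate}
\item There is a constant $\bar\delta$ with $\E\,\Pi(x\mid Y)\le\E\,\Pi(\E Y+\bar\delta\mid Y)$ for all $x\in\R$ and all square-integrable $Y$.
\item $\Pi(x\mid\tau)=h(\tau)+g(x-\tau)$ for some functions $h$ and $g$.
\end{enumerate}
\end{enumerate}
\end{theorem}

HYZ state part~2 under all of Assumption~\ref{ass}. One might expect to need concavity in case (b), to show that a best operational shift exists. But the Bayes rule already supplies one. Its decision on a single favorable data set defines a shift, and (b) makes that shift best on every data set.

The proof also identifies exactly when equivalence occurs.

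\begin{corollary}[Criterion for equivalence]\label{cor}
Suppose that $\mathrm{Img}[\mathbf u^*]\subseteq\mathrm{Img}[\mathbf u^\#]$. The PATRO rule $(r,\delta)$ attains the Bayes payoff if and only if
\[
\sup_oV(m,o)^+=V(m,\delta)\,\I\{m>-r\}\qquad\text{for almost every }m .
\]
\end{corollary}

\section{Examples}\label{sec:ex}

We apply Corollary~\ref{cor} to two settings of HYZ. In both, the units are identical and the best posterior unit decision is an oracle decision, so the Bayes rule can be chosen to satisfy the image condition.

\subsection{Inventory Management}

Demand is $\mathcal N(\mu+\tau,\sigma_\varepsilon^2)$. A store earns $p>0$ per unit of demand and pays $c_u$ per unit short and $c_o$ per unit left over. Put $z=\Phi^{-1}(c_u/(c_u+c_o))$ and $d=(\sigma_\varepsilon^2+\tv)^{1/2}-\sigma_\varepsilon$. Given $\tm=m$, demand is normal with mean $\mu+m$ and standard deviation $\sigma_\varepsilon+d$. The newsvendor formula then gives
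\[
\max_oV(m,o)=V(m,zd)=n\big[pm-(c_u+c_o)\phi(z)d\big].
\]
Hence PATRO is Bayes optimal with $o=zd$ and $r=-(c_u+c_o)\phi(z)d/p$.

\subsection{Service Capacity Planning}

A unit with capacity $u$ earns $\alpha e^\tau u-\beta u^2$, where $\alpha,\beta>0$. Thus $\Pi(x\mid\tau)=nC_0(2e^{x+\tau}-e^{2x}-1)$ with $C_0=\alpha^2/(4\beta)$. This function grows exponentially, but all the required expectations are finite. Completing the square gives
\[
V(m,o)=nC_0\Big[e^{2m+\tv}-1-e^{2m}\big(e^o-e^{\tv/2}\big)^2\Big].
\]
By Corollary~\ref{cor}, PATRO with $r=o=\tv/2$ is Bayes optimal. So the gap to the Bayes rule, which HYZ bound numerically in this example, is zero. They report a negative operational adjustment here. The discrepancy comes from the sign of $\Pi^{(1,2)}(\tau\mid\tau)$, which equals $+2nC_0e^{2\tau}$.

\section{Conclusion}\label{sec:end}

Both theorems follow from elementary properties of the posterior payoff $V$. Under the image condition, PATRO matches the Bayes rule when one shift maximizes $V$ for all data and the maximum crosses zero once from below. Under the curvature conditions and for large samples, the iteration converges because the two adjustments interact weakly near the origin. Only the second argument uses smoothness or concavity.

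\appendix

\section{Proof of Theorem~\ref{thm:bayes} and Corollary~\ref{cor}}\label{app:bayes}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $W=W(\mathbf S)$ be the posterior expected payoff of the Bayes rule, minus $G_0$. That rule could have kept the status quo, or rolled out with $\mathbf u^\#(\tm+o)$. Hence, for all $r$ and $o$,
\begin{equation}\label{eq:dom}
W\ \ge\ V(\tm,o)^+\ \ge\ V(\tm,o)\,\I\{\tm>-r\}.
\end{equation}
Taking expectations proves part~1.

Under the image condition, $W$ is either $0$ or one of the values $V(\tm,o)$. Together with \eqref{eq:dom}, this gives
\begin{equation}\label{eq:max}
W=\max_oV(\tm,o)^+,\qquad\text{with the maximum attained.}
\end{equation}

We claim that one number $\delta$ maximizes $V(m,\cdot)$ for every $m$. In case (a), take $Y=m+\sigma Z$ and $\delta=\bar\delta$. In case (b), the difference
\[
V(m,o)-V(m,o')=\E\big[g(o-\sigma Z)-g(o'-\sigma Z)\big]
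\]
does not depend on $m$, so a maximizer for a single $m$ will do. By (v), $V(\tm,0)>0$ with positive probability, and for any such data \eqref{eq:max} supplies a maximizer.

By (v), the increasing function $V(\cdot,\delta)$ has a zero; call it $-r$. Then
\[
W=V(\tm,\delta)^+=V(\tm,\delta)\,\I\{\tm>-r\},
\]
so $\E W=J(r,\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:dom}, $\E W=J(r,\delta)$ if and only if $W=V(\tm,\delta)\I\{\tm>-r\}$ almost surely. Now use \eqref{eq:max} and the positivity of $f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

All constants below are independent of $n$. Put $j=J/n$. By (i) and (iv) we may differentiate under the expectations in \eqref{eq:VJ}, which gives
\begin{equation}\label{eq:grad}
j_r=\frac1nV(-r,o)f(-r),\qquad j_o=\frac1n\int_{-r}^\infty V_o(m,o)f(m)\,dm .
\end{equation}
Thus Step~A solves $j_o(r,\cdot)=0$ and Step~B solves $j_r(\cdot,o)=0$. By (ii) and (v), respectively, each equation has at most one real root. Since the variance of $\tm$ tends to $v_0>0$, (iv) also bounds the third derivatives of $j$ on $[-1,1]^2$ uniformly in large $n$.

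\paragraph{The gradient and Hessian.}
Fix $m$ and put $Y=m+\sigma Z$. Let $F(y)$ be any of $\Pi(m\mid y)$, $\Pi^{(1,0)}(m\mid y)$ and $\Pi(y\mid y)$. Taylor's theorem, together with $\E Z=0$, (iv) and $n\sigma^2\le c$, gives
\begin{equation}\label{eq:taylor}
\E F(Y)=F(m)+O(1+|m|^K).
\end{equation}
By \eqref{eq:oracle} and (i), the first two choices yield $V(0,0)=O(1)$ and $V_o(m,0)=O(1+|m|^K)$. Insert these in \eqref{eq:grad} and its derivatives. Using (C1), (C2) and $V_m>0$, we find that at the origin
\[
j_r,\ j_o,\ j_{ro}=O(1/n),\qquad j_{rr}\le-\kappa_rf(0)+O(1/n),\qquad j_{oo}\le-\kappa_o\Prob(\tm>0).
\]
Both $f(0)$ and $\Prob(\tm>0)$ have positive limits, and the third derivatives of $j$ are bounded. So there are $L,\kappa,\epsilon>0$ such that, for large $n$, we have $|j_r(0,0)|,|j_o(0,0)|\le L/n$ and
\begin{equation}\label{eq:box}
j_{rr},\,j_{oo}\le-\kappa,\qquad|j_{ro}|\le L(1/n+|r|+|o|)\le\kappa/2\qquad\text{on }[-\epsilon,\epsilon]^2 .
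\end{equation}

\paragraph{Parts 1 and 2.}
Take any $t$ with $2L/(\kappa n)\le t\le\epsilon$. Put $I=[-t,t]$ and $\theta=\max_{I^2}|j_{ro}|/\kappa\le1/2$. For $r\in I$,
\[
|j_o(r,0)|\le L/n+\kappa t/2\le\kappa t .
\]
Since $j_{oo}\le-\kappa$, the function $j_o(r,\cdot)$ has a root $A(r)\in I$. For $r,r'\in I$,
\[
\kappa|A(r)-A(r')|\le|j_o(r,A(r'))|=|j_o(r,A(r'))-j_o(r',A(r'))|\le\kappa\theta|r-r'| .
\]
So Step~A is a $\theta$-Lipschitz map $A:I\to I$. The bounds are symmetric in $r$ and $o$, so Step~B is a $\theta$-Lipschitz map $B:I\to I$.

The contraction $B\circ A$ has a unique fixed point $r^*\in I$; put $o^*=A(r^*)$. A solution of the system with one coordinate in $I$ has both coordinates in $I$, and hence equals $(r^*,o^*)$. Since $r^{(0)}=0$,
\[
|r^{(k)}-r^*|\le\theta^{2k}t,\qquad|o^{(k)}-o^*|\le\theta^{2k-1}t\qquad(k\ge1).
\]
The choice $t=\epsilon$ gives the asserted uniqueness. The choice $t=2L/(\kappa n)$ gives $\theta=O(1/n)$ by \eqref{eq:box}, and hence the bounds in parts 1 and~2.

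\paragraph{Part 3.}
By \eqref{eq:oracle} and \eqref{eq:taylor},
\[
V(m,o)\le\E\,\Pi(Y\mid Y)=V(m,0)+O(1+|m|^K).
\]
Therefore $j(r,o)\le j(r,0)+O(1/n)$ uniformly on $\R^2$. By (v) and \eqref{eq:grad}, $j(\cdot,0)$ increases up to $B(0)\in[-\epsilon,\epsilon]$ and decreases afterwards. For $|r|\ge\epsilon$ and large $n$, it follows from \eqref{eq:box} that
\[
j(r,o)\le\max_\pm j(\pm\epsilon,0)+O(1/n)\le j(0,0)-\kappa\epsilon^2/2+O(1/n)<j(0,0).
\]
For $|r|\le\epsilon$, (ii) gives $j(r,o)\le j(r,A(r))$. So the maximum of $j$ on $[-\epsilon,\epsilon]^2$ is a global maximum. Every global maximizer is a stationary point with $|r|<\epsilon$, and equals $(r^*,o^*)$ by part~1. \qed

\section{Proof of Proposition~\ref{prop:far}}

We make overestimation profitable when the effect is very large. A spike, much narrower than the posterior, keeps the oracle decision at the true effect.

\paragraph{Construction.}
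Fix smooth functions $\chi,\zeta:\R\to[0,1]$. Let $\chi$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\zeta$ equal $1$ on $[-1/2,1/2]$ and vanish outside $[-1,1]$. For a large integer $k$ put $N=k^{1/4}$, $\eta=k^{-3}$, $\lambda=k^4$, and
\begin{align*}
\psi_k(\tau)&=\chi(N(\tau-N)),&a_k(\xi)&=N^2\big(1+\sin(\xi/N)\big),\\
g_k(\xi)&=a_k(\xi)+\big(2N^2-a_k(\xi)\big)\zeta(\xi/\eta),&b_k(\xi)&=\lambda^2\exp\big(-\sqrt{\xi^2+\eta^2}/\lambda\big).
\end{align*}
Then $0\le g_k\le2N^2=g_k(0)$, $a_k''\le1$, $b_k''\le1$ and $|b_k'|\le\lambda$. The function $b_k-g_k$ is also maximal at $0$. Indeed, $g_k$ is constant for $|\xi|\le\eta/2$, $b_k$ decreases in $|\xi|$, and $b_k(0)-b_k(\eta/2)\ge k/10\ge2N^2$.

Let $k$ range over an infinite set of sufficiently large integers, chosen so that each $2k$ is an admissible sample size and $\sum_{k'<k}(k')^9\le\sqrt k$, the sum being over that set. For $u\in\R$ and $\xi=u-\tau$, define
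\[
G_i(u\mid\tau)=\tau-\xi^2+
\begin{cases}
\psi_k(\tau)\,g_k(\xi)&\text{if }k<i\le2k,\\
\psi_k(\tau)\,(b_k-g_k)(\xi)&\text{if }2k<i\le3k,\\
0&\text{otherwise.}
\end{cases}
\]
Then $u_i^\#(\tau)=\tau$ and $G_0=0$. With $\xi=x-\tau$,
\[
\Pi(x\mid\tau)=n(\tau-\xi^2)+\sum_k\psi_k(\tau)\big(\alpha_kg_k(\xi)+\beta_kb_k(\xi)\big).
\]
This is a finite sum with $\alpha_k,\beta_k\ge0$ and $\sum_k(\alpha_k+\beta_k)\le n$. Moreover, $\alpha_k=0$ unless $k<n<3k$.

\paragraph{The hypotheses.}
Parts (i) and (iii) of Assumption~\ref{ass} are immediate. Derivatives of $\psi_kg_k$ and $\psi_kb_k$ of order at most three are bounded by a fixed power of $k$ and vanish for $\tau<k^{1/4}$, which gives (iv). For each $n$, the sum over $k$ is bounded, nonnegative, and nondecreasing in $\tau$ at fixed $\xi$. Hence $V_m\ge n$ and (v) holds.

Suppose $k<n<3k$, so that $\sigma$ is of order $k^{-1/2}$. Let $w$ be $\psi_k$ times the density of $Y=m+\sigma Z$. Then $w'$ and $w''$ are $O(k^{3/2})$ uniformly, while $\int|g_k-a_k|\le4k^{-5/2}$. For $\ell=1,2$, therefore,
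\begin{equation}\label{eq:spike}
\partial_o^\ell\,\E\big[\psi_k(Y)(g_k-a_k)(m+o-Y)\big]=\int(g_k-a_k)(\xi)\,w^{(\ell)}(m+o-\xi)\,d\xi=O(1/k).
\end{equation}
As all $k$ are large and $a_k'',b_k''\le1$, we get $V_{oo}\le-2n+3n/2=-n/2$ for every $n$. This gives (ii).

\paragraph{A second solution.}
Take $n=2k$, so that $\alpha_k=n/2$ and $\beta_k=0$. By the choice of the set, the indices $k'<k$ contribute $O(N^{-2})$ to $V/n$ and to $V_o/n$. Using \eqref{eq:spike}, we have, uniformly in $m$ and $o$,
\begin{align*}
V(m,o)/n&=m-o^2-\sigma^2+\tfrac12\E\big[\psi_k(Y)\,g_k(o-\sigma Z)\big]+O(N^{-2}),\\
V_o(m,o)/n&=-2o+\tfrac N2\,\E\big[\psi_k(Y)\cos((o-\sigma Z)/N)\big]+O(N^{-2}).
\end{align*}
Let $t(o)$ be the zero of $V(\cdot,o)$, and put $\Delta(o)=\E[V_o(\tm,o)\mid\tm>t(o)]/n$. Both functions are continuous. Every zero of $\Delta$ gives a solution $(-t(o),o)$ of \eqref{eq:A}--\eqref{eq:B}.

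At $o=1$ and for large $k$, we have $t(1)\le2$. Hence
\[
\Delta(1)\le-2+\frac N2\cdot\frac{\Prob(\tau>N)}{\Prob(\tm>2)}+O(N^{-2})<0 .
\]
At $o=\sqrt N$, the bound $\sigma=O(N^{-2})$ gives
\[
V(N-1/N,\sqrt N)/n\le-1/N+N^2\,\Prob(\sigma Z>1/N)+O(N^{-2})<0,
\]
so $t(\sqrt N)>N-1/N$. Since $Z$ is symmetric and independent of $\tm$,
\[
\E\big[\psi_k(\tau)\,\big|\,\tm>t(\sqrt N)\big]\ \ge\ \frac12\cdot\frac{\Prob(\tm>N+1/N)}{\Prob(\tm>N-1/N)}\ \longrightarrow\ \frac12e^{-2/v_0},
\]
by the normal tail asymptotic $1-\Phi(y)\sim\phi(y)/y$. Also, $1-\cos y\le y^2/2$ shows that replacing the cosine by $1$ changes $\Delta(\sqrt N)$ by $O(1)$. For large $k$, therefore,
\[
\Delta(\sqrt N)\ge-2\sqrt N+\tfrac15e^{-2/v_0}N-O(1)>0 .
\]
Thus the system has a solution with $1<o<\sqrt N$, in addition to the solution of size $O(1/n)$ given by Theorem~\ref{thm:conv}. \qed

\end{document}
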